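# Cantor Schedules: Optimal Conditioning for Diffusion SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous adjoint equations of a diffusion SDE give the gradient of a loss with respect to time-dependent conditioning, with the sampling noise held fixed. We ask which outputs such a schedule can reach and what the optimal schedule looks like. We answer both questions for a single scalar weight that mixes two noise predictions. If the weight is unconstrained and a spanning condition holds, almost every noise path lets it reach every output, in any dimension, and it creates no spurious critical points. If the weight is bounded, then for almost every seed each stationary schedule satisfying an explicit nondegeneracy condition is either constant or switches between its extreme values on a Cantor set of Hausdorff dimension $1/2$. When the minimizers are of the second kind, the best schedule on $N$ uniform steps has excess loss $\Theta(N^{-1})$, and the best schedule with $n$ freely placed pieces has excess loss $\Theta(n^{-2})$. Even so, the conditional gradient method converges to these schedules geometrically. A Gaussian example shows that the reachability and structure results fail for the probability flow ODE.

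## 1 Introduction

Training-free guidance adjusts the inputs of a pre-trained diffusion model to lower a loss on its output. Blasingame and Liu [1] compute the required gradients with the continuous adjoint equations. Two of their results are our starting point. The adjoint of a diffusion SDE solves an ODE along a fixed realization of the noise [1, Theorem 3.1]. The adjoint equations also remain valid when the conditioning follows a piecewise continuous schedule [1, Theorem 2.2].

Together, these results suggest fixing the noise and optimizing the schedule. A constant scalar weight can only move the output along a curve. A scheduled weight has infinitely many degrees of freedom, and because it is chosen after the noise is drawn, it can correlate with that noise at every time scale. We show that this correlation determines both the landscape of the problem and the form of its solutions.

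### 1.1 Contributions

First, we show that one unconstrained scalar schedule reaches all of $\mathbb R^d$, and that the sublevel sets of the objective have the weak homotopy type of those of the loss (Theorem 2.1). Next, we describe the nondegenerate stationary points of the bounded problem (Theorem 3.1). Unless they are constant, they lie outside the class of schedules considered in [1]. We then find the exact order of the loss incurred by using finitely many pieces (Theorem 3.2). Lastly, we prove geometric convergence of an adjoint-based solver (Theorem 3.3).

### 1.2 Diffusion Models

We consider the reverse-time SDE

$$
\mathrm d\mathbf x_t=\Big[f(t)\mathbf x_t+\frac{g^2(t)}{\sigma_t}\Big(\frac{1+z_t}{2}\epsilon_+(\mathbf x_t,t)+\frac{1-z_t}{2}\epsilon_-(\mathbf x_t,t)\Big)\Big]\mathrm dt+g(t)\,\mathrm d\bar{\mathbf w}_t ,
$$

run from $T$ down to some $t_0>0$. The noise predictions $\epsilon_\pm$ may belong to two prompts or to two strengths of classifier-free guidance. Throughout, all coefficients are smooth, $g$ and $\sigma$ are positive on $[t_0,T]$, and $\epsilon_\pm$ grow at most linearly in $\mathbf x$.

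Let $S=\int_{t_0}^Tg^2$, $\tau=S^{-1}\int_t^Tg^2$ and $X=S^{-1/2}\mathbf x$. The sampler becomes

$$
X_\tau=x+\int_0^\tau\big[A(X_s,s)+z_s\,b(X_s,s)\big]\,\mathrm ds+W_\tau,\qquad \tau\in[0,1]. \tag{1.1}
$$

Here $W$ is a standard Brownian motion in $\mathbb R^d$, and $b$ is $\epsilon_+-\epsilon_-$ multiplied by a nonvanishing function of time. We solve (1.1) path by path, so $z$ may depend on the whole *seed* $(x,W)$.

## 2 Unconstrained Schedules

**Problem statement.** Fix a seed and a loss $\mathcal L\in C^2(\mathbb R^d)$. Write $E(z)=X_1$ for the output. We wish to minimize $J(z)=\mathcal L(E(z))$.

The adjoint state solves

$$
\dot a_\tau=-(\nabla A+z_\tau\nabla b)(X_\tau,\tau)^\top a_\tau,\qquad a_1=\nabla\mathcal L(X_1). \tag{2.1}
$$

The derivative of the objective is

$$
DJ(z)u=\int_0^1\varphi^z_\tau u_\tau\,\mathrm d\tau,\qquad \varphi^z_\tau=a_\tau\cdot b(X_\tau,\tau).
$$

Up to sign, the conditional adjoint $\mathbf a_{\mathbf z}$ of [1] is an antiderivative of $\varphi^z$.

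**Assumption 2.1 (span).** At every $(y,\tau)$, the spatial derivatives $\partial^\nu b(y,\tau)$, $|\nu|\ge0$, span $\mathbb R^d$.

For an analytic network, this says only that at no time is $\epsilon_+-\epsilon_-$ confined to a proper linear subspace.

**Theorem 2.1 (One schedule reaches every output).** *Under Assumption 2.1, for almost every $W$ and every $x$, the map $E:C[0,1]\to\mathbb R^d$ has the following properties.*

*(a) Its derivative is surjective at every schedule.*

*(b) It is onto, and $E:E^{-1}(O)\to O$ is a weak homotopy equivalence for every open $O\subset\mathbb R^d$.*

The proof is in Appendix A. The mechanism is that a rapidly oscillating weight, modulated by the increments of the coordinate $W^i$, moves the state along $\partial_ib$. Iterating produces every $\partial^\nu b$.

By (a), $E$ is an open map. So, for all losses at once, $z$ is a critical point or a local minimizer of $J$ exactly when $E(z)$ is one of $\mathcal L$. By (b), $\{J<c\}$ and $\{\mathcal L<c\}$ have the same weak homotopy type. In particular, a convex loss gives path-connected strict sublevel sets.

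**Remark 2.1.** Suppose the derivatives of order at least one already span $\mathbb R^d$. Then Assumption 2.1 holds for any finite product of copies of (1.1). One shared scalar schedule therefore sends any finite batch of samples with independent noise to arbitrary prescribed outputs.

## 3 Bounded Schedules

We now minimize $J$ over the set $\mathcal Z$ of measurable schedules with $|z|\le1$. For a fixed seed, Grönwall's inequality shows that $z\mapsto(X,a,\varphi^z)$ is Lipschitz from $(\mathcal Z,\|\cdot\|_1)$ to the uniform norm. Hence

$$
\Big|J(z')-J(z)-\int_0^1\varphi^z(z'-z)\Big|\le C\|z'-z\|_1^2 . \tag{3.1}
$$

Since the equations are affine in $z$, the Arzelà–Ascoli theorem shows that the same map is continuous for the weak\* topology. In that topology $\mathcal Z$ is compact and metrizable, so the minimum $J_*$ is attained.

Define

$$
z^\sharp=-\operatorname{sgn}\varphi^z,\qquad \Delta(z)=\int_0^1\big(|\varphi^z|+z\varphi^z\big),\qquad q^z_\tau=\nabla b(X_\tau,\tau)^\top a_\tau .
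$$

A schedule is *stationary* if $\Delta(z)=0$. This is the first-order optimality condition on $\mathcal Z$. A schedule is *regular* if $\varphi^z$ and $q^z$ never vanish simultaneously on $[0,1]$.

**Assumption 3.1 (rank).** The $d\times(d+1)$ matrix $[\,b,\nabla b\,]$ has rank $d$ everywhere.

Because (2.1) is linear, under Assumption 3.1 a schedule is regular exactly when $\nabla\mathcal L(E(z))\ne0$. This is the only use of the assumption.

The *switching set* of $z$ is the set of times having no neighborhood on which $z$ agrees almost everywhere with a continuous function. Below, the loss is fixed, and "almost every seed" means almost every $W$ and then Lebesgue-almost every $x$. Constants may depend on the seed, the model and the loss.

**Theorem 3.1 (Structure of stationary schedules).** *For almost every seed, every regular stationary schedule takes only the values $\pm1$ and is isolated in $L^1$ among stationary schedules. Either it is constant, or its switching set is a Cantor set of Hausdorff dimension $1/2$.*

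Thus a regular optimum that uses both prompts changes between them uncountably often, and it has no càdlàg version.

The difficulty is that a stationary schedule depends on the entire noise path, so Itô calculus does not apply to its trajectory. We instead solve the optimality system backward from a prescribed output $y$. That solution is adapted to the reversed noise. Although the system is discontinuous, we show that the map from $y$ to the initial noise $x$ is locally Lipschitz. A null set of exceptional outputs therefore corresponds to a null set of initial noises. The proof is in Appendices B and C.

### 3.1 Schedules with Finitely Many Pieces

Let $J_N^{\rm grid}$ be the infimum of $J$ over schedules in $\mathcal Z$ that are constant on each of $N$ equal subintervals of $[0,1]$. Let $J_n^{\rm free}$ be the infimum over step functions in $\mathcal Z$ with at most $n$ pieces and arbitrary breakpoints.

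**Theorem 3.2 (Cost of finitely many pieces).** *For almost every seed, if all minimizers are regular and nonconstant, then*

$$
J_N^{\rm grid}-J_*=\Theta(N^{-1}),\qquad J_n^{\rm free}-J_*=\Theta(n^{-2}).
$$

The sampler is solved exactly in this statement, so the loss comes from the parameterization of the schedule alone. The proof is in Appendix D.

### 3.2 Solving for the Schedule

Starting from any $z_0\in\mathcal Z$, the conditional gradient method sets

$$
z_{k+1}=z_k+\theta_k(z_k^\sharp-z_k),
$$

where $\theta_k\in[0,1]$ minimizes $J$ along the segment. Each direction requires one adjoint solve.

**Theorem 3.3 (Geometric convergence).** *For almost every seed and every $z_0$, all weak\* cluster points of $(z_k)$ are stationary. If one of them, $z^*$, is regular, then $\|z_k-z^*\|_1\le C\kappa^k$ for some $\kappa<1$. In particular, under Assumption 3.1, either $\nabla\mathcal L(E(z_k))\to0$ or the schedules converge geometrically.*

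No convexity or second-order condition is assumed. The proof is in Appendix D.

## 4 Related Work

Time-dependent conditioning is optimized in null-text inversion [2] and in [1]. Azangulov et al. [3] optimize guidance weights as feedback controls, which do not see future noise. Our problem is one of pathwise control, for which maximum principles are known [4, 5].

The closest work to Theorem 2.1 is that of Gassiat and Suciu [6]. They prove reachability and the absence of saddle points when control and Brownian noise enter through the same bracket-generating vector fields. A single vector field cannot meet that hypothesis when $d\ge2$. Our part (a) uses the same roughness mechanism as [6, 7]. Part (b) adapts the methods of oscillating controls [8] and of homotopy lifting for endpoint maps [9]. The new ingredient is that the frozen noise supplies the second oscillation.

Deterministic optimal controls can switch infinitely often, and Caponigro et al. [10] study their approximation by controls of bounded variation. For generic single-input systems, however, time-optimal controls are smooth outside a countable set [11]. Switching on the zero set of a diffusion is classical for adapted controls [12]. We know of no earlier counterpart of Theorem 3.1 or Theorem 3.2 for anticipating controls.

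Fast convergence of conditional gradient methods under an assumed growth condition goes back to Dunn [13]. Here we derive the growth condition from the noise. Our main tool, Lemma B.1, is a nonlinear variant of the theorem of Bass and Burdzy [14] that Brownian local time is bounded uniformly over Hölder curves of exponent above $1/2$. We give a direct proof, and we use it in the spirit of Davie's path-by-path uniqueness theorem [15].

## 5 Examples

Let $\epsilon_\pm$ be the exact noise predictions of data laws $p_\pm$, for the noising kernel $\mathcal N(\alpha_t\mathbf x_0,\sigma_t^2I)$.

**Finite datasets.** Take distinct points $x_i$ that affinely span $\mathbb R^d$, with no four distinct points satisfying $x_i+x_l=x_j+x_k$. Split them into two nonempty classes. We claim that Assumption 2.1 holds.

At a fixed time and after rescaling, $b$ is a multiple of $\nabla\log(P/Q)$, where $P$ and $Q$ are positive combinations of the functions $e^{y\cdot x_i}$ from the two classes. If the assumption fails, analyticity makes $P/Q$ invariant along some $v\ne0$. Grouping terms by the level $s=v\cdot x_i$ gives $P_s=(P/Q)Q_s$, so every level contains both classes. There are two levels $s\ne s'$. Comparing exponents in $P_sQ_{s'}=P_{s'}Q_s$ produces an excluded quadruple.

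**Gaussian data.** Let $p_\pm=\mathcal N(\mu_\pm,\Sigma_\pm)$ with $\Sigma_+-\Sigma_-$ invertible. Then $b(\cdot,\tau)$ is an invertible affine map, so both assumptions hold. If $\mathcal L$ has no critical points, every schedule is regular.

In that case, with positive probability no stationary schedule is constant. To see this, choose points whose images under $b(\cdot,0)$ contain the origin in the interior of their convex hull. Suppose $x+W$ visits them during a short interval $[0,\delta]$ while staying in a fixed ball. On that interval, $X=x+W+O(\delta)$ and $a_\tau=a_0+O(\delta)|a_0|$. Hence $\varphi^z$ takes both signs for every $z\in\mathcal Z$. This persists on an open set of seeds.

**The probability flow ODE.** Let $d\ge2$, $x\neq0$ and $p_\pm=\mathcal N(0,s_\pm^2I)$ with $s_+^2\ne s_-^2$. The ODE output is $E(z)=\exp(\kappa+\int\gamma z)\,x$, for a constant $\kappa$ and a nonvanishing function $\gamma$. It never leaves one ray. Take $\mathcal L(y)=|y-E(0)-v|^2$ with $0\ne v\perp x$. Every schedule with $\int\gamma z=0$ is then a minimizer, although $\nabla\mathcal L\ne0$ at its output. Theorems 2.1 and 3.1 therefore fail for the ODE sampler of a model satisfying both assumptions.

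## 6 Conclusion

With the noise fixed, an unconstrained scalar schedule gives a diffusion SDE access to every output. Under a bound on the weight, regular nonconstant optima switch on a set of dimension $1/2$. They can be computed at a geometric rate, but step functions approach their loss only polynomially.

**Limitations.** The results concern continuous time, smooth networks and $t_0>0$. The constants are not uniform in the dimension, and the weights in Theorem 2.1 may be very large. Assumption 3.1 is restrictive. Without it we describe only the regular stationary schedules, and we have not shown that all stationary schedules with $\nabla\mathcal L\neq0$ are regular. We report no experiments.

**Broader Impact.** In this idealized setting, a user who knows the seed and can set an unbounded guidance schedule can produce any output, whatever the two prompts are, provided Assumption 2.1 holds.

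---

**Organization of the appendix.** Appendix A treats unconstrained schedules. Appendix B contains two probabilistic lemmas. Appendix C uses them to prove Theorem 3.1, and Appendix D proves Theorems 3.2 and 3.3. The standard facts from stochastic calculus and excursion theory are in [16]. We write $|I|$ for Lebesgue measure, and the positive constants $c,C$ may change from line to line.

## A Proof of Theorem 2.1

Let $h=2^{-n}$, $\tau_k=kh$ and $\delta W_k=W_{\tau_{k+1}}-W_{\tau_k}$. Fix $\rho\in C_c^\infty(0,1)$ with $\int\rho=0$ and $\int s\rho(s)\,\mathrm ds=1$. Define

$$
\Gamma_k^i=\frac{\delta W_k^i}{h}\int_{\tau_k}^{\tau_{k+1}}\rho\Big(\frac{\tau-\tau_k}{h}\Big)(W_\tau-W_{\tau_k})\,\mathrm d\tau\in\mathbb R^d .
$$

For fixed $i$ and $h$, the vectors $\Gamma_k^i/h$ are independent. Their common law does not depend on $h$, and it has mean $e_i$ and finite variance. Kolmogorov's maximal inequality and the Borel–Cantelli lemma give, almost surely and uniformly in $\tau$,

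$$
\sum_{\tau_k<\tau}\Gamma_k^i\to\tau e_i,\qquad \sum_{\tau_k<\tau}|\Gamma_k^i|\to C\tau,\qquad \sum_{\tau_k<\tau}\delta W_k\,\delta W_k^\top\to\tau I. \tag{A.1}
$$

Fix a $2/5$-Hölder path $W$ satisfying (A.1). The rest of the proof is deterministic.

### A.1 Proof of Part (a)

The map $E$ is $C^1$. Suppose $v$ annihilates the range of $DE(z)$, and solve (2.1) with $a_1=v$. Then $a_\tau\cdot b(X_\tau,\tau)\equiv0$.

Let $\beta$ be any smooth field with $a_\tau\cdot\beta(X_\tau,\tau)\equiv0$. Since $a$ and $X-W$ are Lipschitz, Taylor's formula gives

$$
a_{\tau_k}^\top\nabla\beta(X_{\tau_k},\tau_k)\,\delta W_k=O(h^{4/5}).
$$

Square, sum over $k$ and use (A.1). This gives $\int_0^1|\nabla\beta^\top a|^2=0$, so every $\partial_i\beta$ has the same property as $\beta$. By induction, $v\cdot\partial^\nu b(X_1,1)=0$ for all $\nu$. Thus $v=0$. ∎

### A.2 Removing One Derivative

Let $P$ be a compact metric space. An *extended schedule* is a finite family $v=(v_\nu)$ of continuous functions on $P\times[0,1]$. It acts through (1.1) with drift $A+\sum_\nu v_\nu\partial^\nu b$. We call it *admissible* if the solution exists on $[0,1]$ for every parameter in $P$. The solutions then depend continuously on the parameter, so they are uniformly bounded.

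**Lemma A.1.** *Let $v$ be admissible and let $\nu=\nu'+e_i$. One can set $v_\nu$ to zero and modify $v_{\nu'}$ so that the result is admissible and its solutions are uniformly as close as desired to those of $v$. Nothing is changed at parameters where $v_\nu$ vanishes identically in time.*

*Proof.* Multiply $A$ and $b$ by a smooth cutoff equal to one on a large ball containing a neighborhood of all the trajectories. It suffices to treat this bounded system. Put $\beta=\partial^{\nu'}b$, and let $V$ be the drift with the $\nu$-term deleted. Add to $v_{\nu'}$ the continuous function

$$
u_\tau=v_\nu(\tau_k)\,\frac{\delta W_k^i}{h}\,\rho\Big(\frac{\tau-\tau_k}{h}\Big),\qquad\tau\in[\tau_k,\tau_{k+1}].
$$

Let $X^h$ be the solution with drift $V+u\beta$, and put $\omega=h^{2/5}$. On each cell, $\int u=0$ and $\int|u|\le C\omega$.

On one cell, solve $\dot Y=u\,\beta(Y,\tau_k)$ from $Y_{\tau_k}=X^h_{\tau_k}$. This follows a single autonomous field for total time zero, so $Y_{\tau_{k+1}}=Y_{\tau_k}$. The remainder $R=X^h-Y-(W-W_{\tau_k})$ satisfies

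$$
\dot R=V+u\,[\beta(X^h,\tau)-\beta(Y,\tau_k)].
$$

Both $X^h$ and $Y$ stay within $C\omega$ of their starting point, so $|R|\le C\omega^2$. The bracket therefore equals $\nabla\beta(X^h_{\tau_k},\tau_k)(W_\tau-W_{\tau_k})+O(\omega^2)$. Hence

$$
X^h_{\tau_{k+1}}-X^h_{\tau_k}=\delta W_k+\int_{\tau_k}^{\tau_{k+1}}V\,\mathrm d\tau+v_\nu(\tau_k)\nabla\beta(X^h_{\tau_k},\tau_k)\Gamma_k^i+O(\omega^3).
$$

The errors sum to $O(h^{1/5})$, uniformly on $P$.

Let $h\to0$ along any convergent sequence of parameters. The second limit in (A.1) gives equicontinuity of $X^h$. The first two limits show that every uniform limit solves the equation with drift $V+v_\nu\partial_i\beta$, which is the original drift. Uniqueness and compactness of $P$ give uniform convergence. ∎

### A.3 Proof of Part (b)

Let $P$ be a closed ball of any dimension $m\ge0$. Let $z:\partial P\to E^{-1}(O)$ and $y:P\to O$ be continuous, with $y=E\circ z$ on $\partial P$. By the compression criterion for weak equivalences, it suffices to extend $z$ to a map $\tilde z$ on $P$ with $E\circ\tilde z$ uniformly close to $y$. The straight-line homotopy then stays in $O$ and fixes $\partial P$.

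First extend $z$ continuously to $P$, with values in $C[0,1]$. Set

$$
\hat X_\tau=X^z_\tau+\tau\,(y-E(z)).
$$

This path ends at $y$. It solves (1.1) with an additional continuous forcing term $D$, which vanishes on $\partial P$.

Finitely many of the $\partial^\nu b$ span $\mathbb R^d$ on the compact set of points $(\hat X_\tau,\tau)$. Using the pseudoinverse, write $D=\sum_\nu d_\nu\,\partial^\nu b(\hat X_\tau,\tau)$, with continuous coefficients that vanish on $\partial P$. Then $v_0=z+d_0$ and $v_\nu=d_\nu$ for $\nu\neq0$ define an admissible extended schedule with solutions $\hat X$. Apply Lemma A.1 in decreasing order of $|\nu|$ until only $v_0$ remains. This is the required $\tilde z$.

Finally, suppose $E$ misses a point $y$. Then the preimage of $\mathbb R^d\setminus\{y\}$ is the contractible space $C[0,1]$, while $\mathbb R^d\setminus\{y\}$ is not weakly contractible. This is a contradiction, so $E$ is onto. ∎

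## B Occupation Times and Zero Sets

Here $B$ is a standard Brownian motion in $\mathbb R^d$.

### B.1 A Bound Uniform over Lipschitz Curves

**Lemma B.1.** *Let $\Phi(r,\xi,w)$ be smooth on $[0,1]\times\mathbb R^{2d}\times\mathbb R^d$. Let $K$ be a compact subset of $\{\nabla_w\Phi\ne0\}$, and let $M<\infty$. Almost surely there is $C$ such that, for all intervals $I\subset[0,1]$, all $M$-Lipschitz curves $\xi$ and all $\eta>0$,*

$$
\big|\{r\in I:(r,\xi_r,B_r)\in K,\ |\Phi(r,\xi_r,B_r)|\le\eta\}\big|\le C|I|^{1/5}\eta .
$$

*Proof.* Near a point of $K$, cut off the remainder in the first-order Taylor expansion of $\Phi$ at a small scale. The resulting function is affine plus smooth and compactly supported, agrees locally with $\Phi$, and has $w$-gradient bounded away from zero everywhere. By compactness of $K$, we may assume that $\Phi$ has this form, drop $K$, and restrict the curves to a fixed ball.

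*Step 1: constant curves.* For fixed $\xi$, let $Z^\xi_r=\Phi(r,\xi,B_r)$. This is an Itô process whose coefficients are bounded and Lipschitz in $\xi$. Let $\Lambda_I(\xi,v)$ be its local time at level $v$ during $I=[s,t]$. Then

$$
\Lambda_I(\xi,v)=|Z_t^\xi-v|-|Z_s^\xi-v|-\int_I\operatorname{sgn}(Z^\xi-v)\,\mathrm dZ^\xi,
$$

$$
\int_I\psi(Z^\xi_r)\,|\nabla_w\Phi|^2\,\mathrm dr=\int\psi(v)\Lambda_I(\xi,v)\,\mathrm dv. \tag{B.1}
$$

The Burkholder–Davis–Gundy inequality gives $\|\Lambda_I(\xi,v)\|_{L^p}\le C_p|I|^{1/2}$ for $p\ge2$.

Put $\delta=|\xi-\xi'|+|v-v'|$. The signs of $Z^\xi-v$ and $Z^{\xi'}-v'$ differ only when $|Z^\xi-v|\le C\delta$. By (B.1), the time in $I$ at which this happens has $L^p$ norm at most $C_p\delta|I|^{1/2}$. A second use of the inequality gives

$$
\|\Lambda_I(\xi,v)-\Lambda_I(\xi',v')\|_{L^p}\le C_p\min\big(|I|^{1/2},\ \delta+\delta^{1/2}|I|^{1/4}\big)\le C_p\,\delta^{1/2}|I|^{1/4}.
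$$

Take $p$ large. By Kolmogorov's criterion, $\Lambda_I$ has a continuous version whose $C^{9/20}$ norm on any fixed ball has $L^p$ norm $O(|I|^{1/4})$. By Borel–Cantelli, almost surely, on every ball,

$$
\|\Lambda_I\|_{C^{9/20}}\le C|I|^{1/5}\quad\text{for all dyadic }I. \tag{B.2}
$$

By continuity, (B.1) holds for all $\xi$ and all dyadic $I$ simultaneously. Thus $\Lambda_I(\xi,v)$ is additive in $I$, and it vanishes unless $v\in Z^\xi(I)$. Fix a $9/20$-Hölder path $B$ with these properties. Only a bounded set of levels $v$ is then relevant.

*Step 2: Lipschitz curves.* Fix a curve $\xi$ and a dyadic interval $I_0$ of generation $k_0$. Let $\xi_I$ be the value of $\xi$ at the left endpoint of $I$. For $k\ge k_0$, put

$$
S_k(v)=\sum_{I\subset I_0,\ |I|=2^{-k}}\Lambda_I(\xi_I,v),\qquad m_k=\sup_vS_k(v),
$$

where the sum is over dyadic intervals.

Let $h=2^{-k}$. The difference $S_{k+1}(v)-S_k(v)$ is the sum of the terms $\Lambda_{I'}(\xi_{I'},v)-\Lambda_{I'}(\xi_I,v)$, over the intervals $I$ of generation $k$ and their children $I'$. By (B.2), each term is $O(h^{1/5+9/20})$.

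If a term is nonzero, then $|Z^{\xi_I}-v|\le Ch^{9/20}$ throughout $I$. By (B.1), the number $n_k$ of such intervals $I$ satisfies

$$
c\,n_kh\le\int_{|v'-v|\le Ch^{9/20}}S_k(v')\,\mathrm dv'\le Ch^{9/20}m_k .
$$

It follows that $m_{k+1}\le(1+Ch^{1/10})m_k$. The product of these factors converges, so $m_k\le Cm_{k_0}\le C|I_0|^{1/5}$ for all $k$, uniformly over curves.

Choose $k$ with $2^{-k}\le\eta$. For $r\in I$, the inequality $|\Phi(r,\xi_r,B_r)|\le\eta$ implies $|Z_r^{\xi_I}|\le C\eta$. By (B.1), such times have measure at most $C\eta m_k$. Finally, any interval is covered by two dyadic intervals of comparable length. ∎

### B.2 Zero Sets of Itô Processes

For a continuous function $\varphi$ on $[0,1]$, let $T_h$ be the set of times within distance $h$ of a zero. Write $\varphi^\pm$ for its positive and negative parts. We use three properties.

- **(P1)** In every open interval of $(0,1)$ that contains a zero, $\varphi$ takes both signs and its zero set has Hausdorff dimension $1/2$.
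- **(P2)** $|T_h|=O(h^{1/2})$ and $\int_{T_h}|\varphi|=O(h)$ as $h\to0$.
- **(P3)** If $\varphi$ has a zero in $(0,1)$, then for all small $h$ there are at least $ch^{-1/2}$ nonoverlapping intervals of length at most $h$ with the following property. Each splits into two subintervals, on both of which $\int\varphi^+\ge ch^{3/2}$ and $\int\varphi^-\ge ch^{3/2}$.

**Lemma B.2.** *Let $\mathrm d\varphi=\mu\,\mathrm dr+q\cdot\mathrm dB$ be an Itô process, with $q$ continuous and $|\mu|$ bounded by a continuous adapted process. Then (P1)–(P3) hold almost surely on the event $\min(|\varphi|+|q|)>0$.*

*Proof.* Start at a rational time, and stop when $|q|$ falls to $1/j$ or when $|q|$ or the bound on $|\mu|$ reaches $j$. By the Girsanov and Dambis–Dubins–Schwarz theorems, under an equivalent measure $\varphi$ is a Brownian motion run with a bi-Lipschitz clock on this interval. On the stated event, the relative interiors of finitely many such intervals cover the zero set. The three properties are preserved by bi-Lipschitz clocks. It therefore suffices to prove them for Brownian motion, on all bounded intervals simultaneously.

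Property (P1) is classical. The path before its first zero contributes $O(h)$ to both quantities in (P2). After that zero, cut the path whenever its local time at zero passes a multiple of $\sqrt h$. The pieces are independent rescaled copies of the piece obtained for $h=1$.

Each piece contributes $hY_1$ to $|T_h|$ and $h^{3/2}Y_2$ to $\int_{T_h}|\varphi|$, where the laws of $Y_1$ and $Y_2$ do not depend on $h$. Both are Poisson sums over excursions, and both have finite mean and variance. Indeed, Itô's measure $\mathbf n$ is invariant under time reversal, and an excursion $e$ with lifetime $\zeta$ satisfies

$$
\mathbf n(|e_s|^p;\ \zeta>s)=c_p\,s^{(p-1)/2},\qquad p=0,1,2.
$$

For small $c$, each piece also has a fixed positive probability of being an interval as in (P3).

A fixed rational interval of local time contains $\Theta(h^{-1/2})$ pieces. Chebyshev's inequality and Borel–Cantelli along $h=4^{-k}$ give the required bounds on every such interval. Monotonicity extends them to all small $h$. Local time is finite on bounded intervals and increases on every open interval containing a zero, so (P2) and (P3) follow. ∎

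## C Proof of Theorem 3.1

### C.1 The Backward System

Put $r=1-\tau$ and $B_r=W_{1-r}-W_1$, so that $B$ is a standard Brownian motion. In this appendix, $z$, $\varphi$ and $q$ are indexed by $r$. By (1.1) and (2.1), the curve $\xi_r=(\xi^1_r,\xi^2_r)=(X_{1-r}-B_r,\ a_{1-r})$ solves

$$
\dot\xi^1=-(A+zb),\qquad\dot\xi^2=(\nabla A+z\nabla b)^\top\xi^2, \tag{C.1}
$$

with all fields evaluated at $(\xi^1+B_r,1-r)$. Its initial value is $(y,\nabla\mathcal L(y))$ with $y=E(z)$, and $x=\xi^1_1+B_1$. Moreover, $\varphi=\Phi(r,\xi_r,B_r)$ and $q=\nabla_w\Phi(r,\xi_r,B_r)$ for

$$
\Phi(r,\xi,w)=\xi^2\cdot b(\xi^1+w,1-r).
$$

A *trajectory* is any solution $(\xi,z)$ of (C.1) on $[0,1]$ with $|z|\le1$. We define $\varphi$, $q$, $z^\sharp$ and $\Delta$ for it by the same formulas. It is *$R$-regular* if $|\xi|,|B|\le R$ and $|\varphi|+|q|\ge1/R$ throughout. A *regular extremal* is a trajectory with $\Delta=0$ that is $R$-regular for some $R$.

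The $R$-regular trajectories have a common Lipschitz constant. Apply Lemma B.1 with $K=\{|\xi|,|w|\le R,\ |\nabla_w\Phi|\ge1/(2R)\}$. Almost surely, for every integer $R$, all $R$-regular trajectories satisfy

$$
|\{r\in I:|\varphi_r|\le\eta\}|\le C|I|^{1/5}\eta. \tag{C.2}
$$

The lemma covers $\eta\le1/(2R)$, and for larger $\eta$ the bound is trivial. Since $\Delta=\int|\varphi||z-z^\sharp|$, we get $\|z-z^\sharp\|_1\le C\eta+\Delta/\eta$. Optimizing over $\eta$ gives

$$
\|z-z^\sharp\|_1\le C\sqrt\Delta. \tag{C.3}
$$

**Lemma C.1 (Stability).** *Almost surely, for every $R$ there are $C,\delta_0>0$ with the following property. Let $(\xi,z)$ be $R$-regular, with gap $\Delta$. Let $(\xi',z')$ be a maximal solution of (C.1) with $|z'|\le1$ and $z'=-\operatorname{sgn}\varphi'$ wherever $|\varphi'|>\eta$, for some $\eta\ge0$. If*

$$
\delta:=|\xi_0-\xi_0'|+\sqrt\Delta+\eta\le\delta_0,
$$

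*then $\xi'$ exists on $[0,1]$ and $\|\xi-\xi'\|_\infty+\|z-z'\|_1\le C\delta$.*

*Proof.* Let $D(r)=\sup_{s\le r}|\xi_s-\xi'_s|$, and work before $D$ reaches $1$. On $I=[s,t]$, we have $z'=z^\sharp$ wherever $|\varphi|>CD(t)+\eta$. By (C.2) and (C.3),

$$
\int_I|z-z'|\le C\sqrt\Delta+C|I|^{1/5}(D(t)+\eta).
$$

Equation (C.1) also gives

$$
D(t)\le D(s)+C|I|D(t)+C\int_I|z-z'|.
$$

When $|I|$ is below a fixed constant, the terms in $D(t)$ can be absorbed, leaving $D(t)\le2D(s)+C\delta$. Iterating a bounded number of times proves both estimates. For small $\delta_0$, it also shows that $D$ never reaches $1$. ∎

### C.2 The Shooting Map

Let $\Omega$ be the set of $y$ for which a regular extremal starts at $(y,\nabla\mathcal L(y))$. By Lemma C.1 with $\delta=0$, this extremal is unique. Define $\Psi(y)=\xi_1^1+B_1$. Every regular stationary schedule for the initial noise $x$ arises from a point of $\Psi^{-1}(x)$.

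**Lemma C.2.** *Almost surely, $\Omega$ is open and $\Psi$ is locally Lipschitz. For almost every seed and every $y\in\Psi^{-1}(x)$, the extremal from $y$ satisfies (P1)–(P3), and $\Psi$ is differentiable at $y$ with invertible derivative.*

*Proof.* Let $\xi^{y,j}$ solve (C.1) from $(y,\nabla\mathcal L(y))$ with the locally Lipschitz feedback

$$
z=-\max\big(-1,\min(1,j\varphi)\big).
$$

Suppose the extremal from $y^*$ is $R$-regular. By Lemma C.1, $\xi^{y,j}$ is $2R$-regular for $y$ near $y^*$ and large $j$. Pass to a subsequence along which the curves converge uniformly and the schedules converge weak\*. The limit is a $2R$-regular trajectory with $z=-\operatorname{sgn}\varphi$ wherever $\varphi\ne0$, so it is a regular extremal. Thus $\Omega$ is open, and Lemma C.1 shows that $\Psi$ is locally Lipschitz.

Now fix $R$. Multiply the right side of (C.1) by a compactly supported smooth function of $(\xi,B_r)$ that equals one when $|\xi|,|B_r|\le R+1$. For this modified system, let $\bar\xi^y=\limsup_j\xi^{y,j}$, taken coordinatewise. This process is jointly measurable in $(y,B)$, adapted to $B$, and Lipschitz in time with a deterministic constant. By Lemma C.1, it equals the $R$-regular extremal from $y$ whenever that extremal exists.

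For each fixed $y$, Itô's formula shows that Lemma B.2 applies to $\Phi(r,\bar\xi_r^y,B_r)$. Use Fubini's theorem and take a union over integers $R$. Almost surely, the extremal from almost every $y\in\Omega$ satisfies (P1)–(P3).

By Rademacher's theorem, $\Psi$ is differentiable almost everywhere in $\Omega$. Locally Lipschitz maps of $\mathbb R^d$ send null sets to null sets. By the area formula, the set where $D\Psi$ is singular also has null image. Almost every $x$ lies outside these three images. ∎

### C.3 Local Error Bounds

Fix a seed as in Lemma C.2.

**Lemma C.3.** *Every regular stationary schedule $z^*$ has an $L^1$-neighborhood $U$ in $\mathcal Z$ on which*

$$
\|z-z^\sharp\|_1^2+\|z-z^*\|_1^2\le C\Delta(z), \tag{C.4}
$$

$$
J(z)-J(z^*)\le C\Delta(z), \tag{C.5}
$$

$$
J(z)-\min_{\theta\in[0,1]}J\big(z+\theta(z^\sharp-z)\big)\ge c\,\Delta(z). \tag{C.6}
$$

*Proof.* For $z$ near $z^*$, its trajectory is $R$-regular for a fixed $R$, and $\Delta(z)$ is small. Also, $y=E(z)$ lies in $\Omega$ and is close to $y^*=E(z^*)$. Let $z_y$ be the schedule of the extremal from $y$. Lemma C.1 gives

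$$
|\Psi(y)-x|+\|z-z_y\|_1\le C\sqrt{\Delta(z)},\qquad\|z_y-z^*\|_1\le C|y-y^*|.
$$

Since $\Psi(y^*)=x$ and $D\Psi(y^*)$ is invertible, $|y-y^*|\le C|\Psi(y)-x|$. Together with (C.3), this proves (C.4).

We have $\int\varphi^z(z-z^*)\le\Delta(z)$, so (C.5) follows from (3.1) and (C.4). The same two estimates give

$$
J\big(z+\theta(z^\sharp-z)\big)\le J(z)-\theta\Delta(z)+C\theta^2\Delta(z).
$$

A small fixed $\theta$ proves (C.6). ∎

*Proof of Theorem 3.1.* Let $z^*$ be regular and stationary. By (C.2), the zero set of $\varphi$ is null, so $z^*=-\operatorname{sgn}\varphi\in\{\pm1\}$ almost everywhere. By (C.4), $z^*$ is the only stationary schedule in $U$.

If $\varphi$ has no zero in $(0,1)$, then $z^*$ is constant. Otherwise, (P1) shows that the switching set is the closure of the set of zeros in $(0,1)$. By (P1) again, this compact set has dimension $1/2$ and no isolated points. It is therefore a Cantor set. ∎

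## D Proofs of Theorems 3.2 and 3.3

If $z^*$ takes only the values $\pm1$, then $\|z-z^*\|_1=\int(1-zz^*)$ for all $z\in\mathcal Z$. Weak\* convergence to a regular stationary schedule is therefore convergence in $L^1$.

### D.1 Proof of Theorem 3.2

*Upper bounds.* Let $z^*$ be a minimizer, with $\varphi=\varphi^{z^*}$, and put $h=1/N$. Set $z=0$ on the closed grid cells that contain a zero of $\varphi$, and $z=z^*$ elsewhere. Then $z$ is constant on each cell. The modified cells lie in $T_h$, so (3.1) and (P2) give

$$
J(z)-J_*\le\int_{T_h}|\varphi|+C|T_h|^2=O(N^{-1}).
$$

There are $O(\sqrt N)$ modified cells, and $\varphi$ has constant sign between consecutive ones. Hence $z$ has $O(\sqrt N)$ pieces. Taking $N=\lfloor cn^2\rfloor$ gives $J_n^{\rm free}-J_*=O(n^{-2})$.

*Lower bounds.* The minimizers form a weak\* compact set of isolated points, so there are finitely many. By compactness, every $z$ with $J(z)-J_*$ small enough lies in the neighborhood $U$ of some minimizer $z^*$. It suffices to treat such $z$.

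By (C.6) and (C.4),

$$
J(z)-J_*\ge c\,\Delta(z)\ge c\|z-z^*\|_1^2 .
$$

Let $\varphi=\varphi^{z^*}$. Applying (3.1) at $z^*$ gives

$$
\int|\varphi||z-z^*|=\int\varphi\,(z-z^*)\le C\,(J(z)-J_*). \tag{D.1}
$$

Suppose $z$ equals a constant $\kappa\in[-1,1]$ on one of the subintervals in (P3). That subinterval contributes

$$
(1+\kappa)\int\varphi^++(1-\kappa)\int\varphi^-\ge2ch^{3/2}
$$

to the left side of (D.1).

For a grid schedule, take $h=1/N$. Each interval in (P3) has at most one grid point in its interior, so $z$ is constant on one of its two subintervals. The total contribution is at least $ch^{-1/2}h^{3/2}=c/N$.

For a schedule with $n$ pieces, choose $h=\Theta(n^{-2})$ so that (P3) supplies at least $2n$ intervals. At least $n$ of them have no breakpoint in their interior. They contribute at least $cnh^{3/2}\ge cn^{-2}$. ∎

### D.2 Proof of Theorem 3.3

By (3.1), $J(z_{k+1})\le J(z_k)-\theta\Delta(z_k)+C\theta^2$ for all $\theta\in[0,1]$. Since $\Delta$ is bounded on $\mathcal Z$, each step lowers $J$ by at least $c\Delta(z_k)^2$. Thus $\Delta(z_k)\to0$. By weak\* continuity of $\Delta$, every cluster point is stationary.

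Let $z^*$ be a regular cluster point, and put $e_k=J(z_k)-J(z^*)$. Then $e_k$ decreases to zero, and a subsequence of $(z_k)$ converges to $z^*$ in $L^1$. Whenever $z_k\in U$, (C.6) and (C.5) give

$$
e_k-e_{k+1}\ge c\,\Delta(z_k)\ge c'e_k .
$$

In particular $\Delta(z_k)\le Ce_k$, so (C.4) gives

$$
\|z_{k+1}-z^*\|_1\le\|z_k-z^*\|_1+\|z_k^\sharp-z_k\|_1\le C\sqrt{e_k}.
$$

Once a sufficiently late iterate lies in $U$, all later iterates therefore remain there. From then on $e_{k+1}\le(1-c')e_k$, and the last inequality gives geometric convergence of the schedules.

Finally, suppose Assumption 3.1 holds and $\nabla\mathcal L(E(z_k))\not\to0$. Then some cluster point has $\nabla\mathcal L(E(z^*))\ne0$, and it is regular. ∎
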